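# Which source comes out where? Exact basins of attraction in two-channel information-theoretic ICA with cubic nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which source is delivered to which output by the averaged natural gradient algorithm for independent component analysis. For two channels with the same cubic nonlinearity, the product of the outputs obeys a linear equation, up to a scalar factor and a change of time. This gives the directions of the de-mixing vectors in closed form and determines every basin of attraction. For globally sub-Gaussian sources, the output order is decided by one inequality that involves neither their amplitudes nor their distributions. We also prove a converse, for identically distributed symmetric sources with all moments and for smooth, odd, decreasing nonlinearities of polynomial growth that separate the sources in pairs. In this class, the order is unaffected by rescaling the sources only if there are two channels and both use the same cubic.

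*Keywords:* Independent component analysis; Natural gradient; Basin of attraction; Permutation ambiguity; Cubic nonlinearity

## 1. Introduction

In independent component analysis (ICA), one observes a mixture $x=As$ of independent zero-mean sources $s_1,\dots,s_n$. A matrix $W$ is adapted until $y=Wx=Vs$ reproduces the sources up to order and scale. The information-theoretic approach [2,4] minimizes

$$J(V)=-\ln|\det V|+\sum_i E[G_i(y_i)],\tag{1}$$

where $h_i=-G_i'$ is the nonlinearity of channel $i$. We write $\phi_i=-h_i$. Averaging the natural gradient update $\varepsilon[I+h(y)y^{\mathrm T}]W$ gives

$$\dot V=(I-C)V,\qquad C_{ij}=E[\phi_i(y_i)y_j].\tag{2}$$

All our results concern this averaged equation.

Cheung and Xu [7] analysed the case $n=2$, $h_i(y)=-c_iy^3$, $c_i>0$. Put

$$m=\frac{3E[s_1^2]E[s_2^2]}{\sqrt{E[s_1^4]E[s_2^4]}}.\tag{3}$$

The sources are called globally sub-Gaussian, Gaussian or super-Gaussian according as $m>1$, $m=1$ or $m<1$. For $m\ne1$ there are exactly sixteen non-singular equilibria [7, Lemmas 19 and 21]. Eight of them, the Solutions A, separate the sources and are the minima when $m>1$. The other eight, the Solutions B, are the minima when $m<1$. They satisfy $|v_{i1}|=|v_{i2}|$ when the sources have equal fourth moments.

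The global convergence theorem of [7] does not say which of the eight minima is reached. Although the order of the sources cannot be identified from the data, the algorithm does select an order. In particular, if one source is made louder while $A$ and the initial $W$ stay fixed, can it come out on another channel?

In this paper we give three answers.

- For two channels with equal cubic gains, we find the limit of every non-singular trajectory for every $m$ (Theorems 4 and 5). If $m>1$, source 1 is recovered at output 1 exactly when initially
$$|v_{11}v_{22}|>|v_{12}v_{21}|.\tag{4}$$
- For unequal cubic gains and $m>1$, a sufficiently loud source that is present in both initial outputs always goes to the channel with the smaller gain (Theorem 9).
- For identically distributed symmetric sources and nonlinearities that separate them in pairs, two equal cubics form the *only* system whose output order is independent of the amplitudes (Theorem 12). This holds over all $n\ge2$, under the regularity assumptions of Section 2.

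Earlier analyses of two-source networks [10,13] and of Eq. (2) on $n$ channels [1,8] determine the stability of equilibria. Explicit basins are known for one-unit power iterations on whitened data [3]. Competition between several units has recently been studied in a high-dimensional limit with orthogonalization [9]. In these last two settings the boundaries depend on the source moments. Our results need neither whitening nor an orthogonality constraint, and the boundary in (4) is free of source statistics. To our knowledge, neither the exact solution nor its converse has appeared before.

Two ideas behind the solution are familiar. Algebraic separation methods treat fourth moments as an operator on quadratic forms [6,14], and Oja's flow can be solved through an associated linear equation [15]. Rule (4) also coincides with Bristol's pairing rule in process control [5], since it says that the relative gain $v_{11}v_{22}/\det V$ exceeds $1/2$.

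Section 2 collects basic properties of Eq. (2). Section 3 solves the case of two equal cubics, and Section 4 treats the other systems. Section 5 compares the results with the experiments of [7], and Section 6 concludes.

## 2. Properties of the averaged algorithm

Throughout, each $h_i$ is odd, strictly decreasing and continuously differentiable, and $h_i'$ grows at most polynomially. The sources have positive variances and finite moments of all orders. For cubic nonlinearities, fourth moments suffice. The following facts are standard; compare [1] and [7, Section 2].

**Lemma 1.** *A trajectory of (2) with non-singular initial value stays in a compact set of non-singular matrices, and all its limit points are equilibria. Near a non-singular equilibrium $V_*$, write $V=(I+X)V_*$. The linearization of (2) is minus the symmetric operator of the quadratic form*

$$H(X)=\operatorname{tr}(X^2)+\sum_iE[\phi_i'(y_i)(Xy)_i^2].\tag{5}$$

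**Proof.** Each $G_i$ grows at least linearly, $v\mapsto E|v^{\mathrm T}s|$ is a norm, and $|\det V|$ is at most the product of the row lengths. So the sublevel sets of $J$ are compact sets of non-singular matrices. Expansion gives

$$J((I+X)V)=J(V)-\operatorname{tr}[(I-C)X^{\mathrm T}]+\tfrac12H(X)+o(\|X\|^2).$$

Hence $\dot J=-\|I-C\|^2$, and LaSalle's principle gives the first assertion. At an equilibrium $C=I$, so the first variation of $C_{ij}$ is $X_{ji}+E[\phi_i'(y_i)(Xy)_iy_j]$. This gives the second. □

We shall use the following symmetries of (2):

- changing the sign of a row;
- exchanging two rows with the same nonlinearity;
- exchanging two columns whose sources have the same law;
- for cubic nonlinearities, changing the sign of a column, since only $E[s_j^2]$ and $E[s_j^4]$ then enter the equation.

Also, if disjoint groups of outputs involve disjoint groups of sources, the entries of $C$ between groups vanish. Such a block structure persists, and the blocks evolve separately.

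Multiplying the sources by a positive diagonal matrix $D$ has the same effect as replacing the initial matrix $V$ by $VD$.

**Definition 2.** An equilibrium is *stable* if $H$ is positive definite. For a permutation $\sigma$, let $\mathcal B_\sigma$ be the set of initial matrices that converge to a stable equilibrium with each $y_i$ proportional to $s_{\sigma(i)}$. The system *separates* the sources if $\bigcup_\sigma\mathcal B_\sigma$ is dense. Its order is *amplitude independent* if, for every $V$ and every positive diagonal $D$,

$$V\in\mathcal B_\sigma,\quad VD\in\mathcal B_{\sigma'}\quad\Longrightarrow\quad\sigma=\sigma'.$$

The sets $\mathcal B_\sigma$ are open. So if amplitude independence fails, it fails on an open set of pairs $(V,D)$.

## 3. Exact solution in the 2-channel case with equal cubic nonlinearities

Let $n=2$ and $h_1(y)=h_2(y)=-cy^3$. Multiplying $V$ by $c^{1/4}$, we may take $c=1$.

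### 3.1. Reduction to a linear equation

Regard row $i$ of $V$ as the linear form $\ell_i(\xi)=v_{i1}\xi_1+v_{i2}\xi_2$, so that $y_i=\ell_i(s)$. Put $\Delta=\det V$. On the three-dimensional space of quadratic forms in $\xi$, define

$$(Lq)(\xi)=E[q(s)(s_1\xi_2-s_2\xi_1)^2].$$

The operator $L$ does not depend on $V$.

**Lemma 3.** *For any random vector $s$ with finite fourth moments, the product $q=\ell_1\ell_2$ satisfies*

$$\dot q=\bigl(2-E[(y_1^2+y_2^2)^2]\bigr)q-\Delta^2Lq.\tag{6}$$

**Proof.** By (2),

$$\dot q=(2-E[y_1^4]-E[y_2^4])q-E[y_1y_2(y_1^2\ell_2^2+y_2^2\ell_1^2)].$$

Now $y_1^2\ell_2^2+y_2^2\ell_1^2=(y_1\ell_2-y_2\ell_1)^2+2y_1y_2q$, and

$$y_1\ell_2(\xi)-y_2\ell_1(\xi)=\det[Vs,V\xi]=\Delta\,(s_1\xi_2-s_2\xi_1).\tag{7}$$

Since $y_1y_2=q(s)$, substitution gives (6). □

### 3.2. Trajectories and basins of attraction

Absorb positive factors into the columns of $V$ so that $E[s_j^4]=1$. This changes neither $m$ nor condition (4). Define

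$$P=v_{11}v_{22}+v_{12}v_{21},\qquad R=v_{11}v_{21}-v_{12}v_{22},\qquad S=v_{11}v_{21}+v_{12}v_{22}.$$

Thus $P$ is the permanent of $V$. Write row $i$ as $r_i(\cos\theta_i,\sin\theta_i)$, with $r_i>0$, continuous angles and $0<|\theta_2-\theta_1|<\pi$. Then

$$R+\mathrm iP=r_1r_2e^{\mathrm i(\theta_1+\theta_2)},\qquad S+\mathrm i\Delta=r_1r_2e^{\mathrm i(\theta_2-\theta_1)}.\tag{8}$$

A subscript $0$ denotes an initial value.

**Theorem 4 (Exact solution).** *Consider two channels with equal cubic nonlinearities and non-singular $V_0$. Put $\tau(t)=\int_0^t\Delta^2\,dt'$ and $Z=R_0e^{\tau}+\mathrm iP_0e^{m\tau}$. Then*

$$e^{\mathrm i(\theta_1+\theta_2)}=\frac Z{|Z|},\qquad\cos(\theta_2-\theta_1)=\frac{S_0e^{-\tau}}{|Z|}.\tag{9}$$

*As $t\to\infty$, we have $\tau\to\infty$ and $\theta_2-\theta_1\to(\pi/2)\operatorname{sgn}\Delta_0$, and $V$ converges to an equilibrium.*

**Proof.** We have

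$$q=P\,\xi_1\xi_2+\tfrac12R\,(\xi_1^2-\xi_2^2)+\tfrac12S\,(\xi_1^2+\xi_2^2).$$

Since $E[s_1^3s_2]=E[s_1s_2^3]=0$ and $E[s_1^2s_2^2]=m/3$,

$$L(\xi_1\xi_2)=-\tfrac{2m}3\xi_1\xi_2,\qquad L(\xi_1^2\pm\xi_2^2)=(\tfrac m3\pm1)(\xi_1^2\pm\xi_2^2).$$

By Lemma 3, $q(t)$ is a positive multiple of $e^{-\tau L}q_0$. Therefore

$$(P,R,S)=\kappa(t)\,(P_0e^{m\tau},R_0e^\tau,S_0e^{-\tau}),\qquad\kappa(t)>0.\tag{10}$$

Together with (8), this proves (9).

By Lemma 1, $\Delta$ keeps its sign and is bounded away from zero, so $\tau$ grows at least linearly. By (8), $(R_0,P_0)\ne(0,0)$. Eq. (9) now shows that both angles converge and that their difference has the stated limit. Every limit point of $V$ is an equilibrium with these angles. The equations $E[y_i^4]=1$ determine its row lengths, so the limit point is unique. □

The row lengths enter (9) only through the clock $\tau$, for which no formula is needed.

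**Theorem 5 (Basins of attraction).** *Under the assumptions of Theorem 4, the limit is as follows.*

*(a) Let $m>1$. If $V_0$ satisfies (4), the limit is the diagonal Solution A with the initial signs of $v_{11}$ and $v_{22}$. If the reverse strict inequality holds, it is the antidiagonal Solution A with the initial signs of $v_{12}$ and $v_{21}$. In the case of equality, it is a Solution B.*

*(b) Let $m<1$. If $R_0\neq0$, the limit is a Solution B, and $\theta_1+\theta_2$ tends to the multiple of $\pi$ nearest to its initial value. If $R_0=0$, the limit is a Solution A.*

*(c) Let $m=1$. Then $\theta_1+\theta_2$ is constant, and the limit is separating if and only if $R_0=0$.*

**Proof.** The limit always has $S=0$. It is therefore separating exactly when it has $R=0$. If it has $P=0$, both angles are odd multiples of $\pi/4$, and it is a Solution B. Parts (b) and (c) now follow from the first formula in (9).

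For (a), use

$$P\Delta=(v_{11}v_{22})^2-(v_{12}v_{21})^2.$$

Equality in (4) means $P_0=0$, and then $P$ vanishes for all time. Otherwise $Z/|Z|\to\pm\mathrm i$, so the limit is a Solution A. Both $P$ and $\Delta$ keep their signs, so the initial strict inequality persists. This decides between the diagonal and antidiagonal forms. It also prevents the two entries in the dominant product from vanishing, so their signs are preserved. □

For $m>1$, the eight basins are thus the eight regions cut out by the zeros of the determinant and the permanent.

**Corollary 6 (Arbitrary data).** *Let $x$ be any random vector in $\mathbb R^2$ with finite fourth moments that is not confined to a line through the origin. Let $W_*$ minimize the cost for $h_1(y)=h_2(y)=-y^3$. Then Theorems 4 and 5 hold with $s=W_*x$, $V=WW_*^{-1}$ and $m=3E[s_1^2s_2^2]$, and $m\ge1$.*

**Proof.** The proof of Lemma 1 applies and shows that $W_*$ exists. The equation $C=I$ gives $E[s_j^4]=1$ and $E[s_1^3s_2]=E[s_1s_2^3]=0$, which is all that was used above. Taking $X$ antisymmetric in $H(X)\ge0$ gives $m\ge1$. □

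This covers noisy mixtures and the batch flow on a finite sample, with $W_*x$ taking the place of the sources.

**Remark 7.** By (10), $|P|\,|S|^{(m-1)/2}|R|^{-(m+1)/2}$ is a conserved quantity where $RS\ne0$. Also, by (6), $P$ satisfies a scalar homogeneous linear equation even if the moments of the independent sources vary continuously in time. So does $\Delta$. No such non-stationarity can reverse inequality (4).

### 3.3. Complex signals

For complex $V$ and $s$, the cubic algorithm is Eq. (2) with $C_{ij}=E[|y_i|^2y_i\bar y_j]$. Put

$$\mu=\sqrt{E|s_1|^4E|s_2|^4},\qquad\nu=E|s_1|^2E|s_2|^2,\qquad\rho=|E[s_1^2]E[s_2^2]|.$$

**Theorem 8.** *Let two independent zero-mean complex sources satisfy $\mu<2\nu-\rho$. If $V_0$ satisfies (4), then $v_{12}$ and $v_{21}$ tend to zero, while $v_{11}$ and $v_{22}$ stay bounded away from zero. Under the reverse strict inequality, the two pairs exchange roles.*

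**Proof.** The function $-\ln|\Delta|+\frac14\sum_iE|y_i|^4$ has derivative $-\|I-C\|^2$. So $V$ again stays in a compact set of non-singular matrices.

On Hermitian forms, define $(Lp)(\xi)=E[p(s)|s_1\xi_2-s_2\xi_1|^2]$, and let $p_i=|\ell_i|^2$. Eqs. (2) and (7) give

$$\dot p_1=2(1-C_{11})p_1-2\operatorname{Re}(C_{12}\ell_2\bar\ell_1),$$

$$|\Delta|^2Lp_1=E|y_1y_2|^2\,p_1+C_{11}p_2-2\operatorname{Re}(C_{12}\ell_2\bar\ell_1).$$

Hence $\dot p_1-|\Delta|^2Lp_1$ lies in the real plane $\Pi=\operatorname{span}(p_1,p_2)$, and the same holds for $p_2$. It follows that $\Pi(t)=e^{\tau L}\Pi(0)$, where $\dot\tau=|\Delta|^2$.

The operator $L$ preserves the plane of diagonal forms, spanned by $|\xi_1|^2$ and $|\xi_2|^2$. Its restriction $L_d$ has eigenvalues $\nu\pm\mu$. Since

$$L(\xi_1\bar\xi_2)=-\nu\,\xi_1\bar\xi_2-E[s_1^2]\,\overline{E[s_2^2]}\,\bar\xi_1\xi_2,$$

it also preserves the plane of off-diagonal forms. Its restriction $L_o$ has eigenvalues $-\nu\pm\rho$.

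The projection of $\Pi$ onto the diagonal forms has determinant $|v_{11}v_{22}|^2-|v_{12}v_{21}|^2$ in the bases above. So $\Pi(0)$ is the graph of a linear map $K$ over the diagonal forms, and $\Pi(t)$ is the graph of

$$e^{\tau L_o}Ke^{-\tau L_d}=O(e^{-(2\nu-\rho-\mu)\tau}).$$

Thus the determinant of the projection never vanishes, and $v_{i1}\bar v_{i2}\to0$. Every limit point of $V$ is non-singular and either diagonal or antidiagonal. The sign of the determinant of the projection decides which. □

## 4. Other nonlinearities and more channels

### 4.1. Unequal gains

The gains $c_i$ have no effect on the number or stability of the equilibria [7, Section 2.4]. They have a large effect on the basins.

**Theorem 9.** *Let $n=2$, $m>1$ and $h_i(y)=-c_iy^3$ with $c_1>c_2>0$. Let $V$ be non-singular with $v_{11}v_{21}\ne0$. If $d_1,d_2>0$ and $d_2/d_1$ is small enough, the trajectory from $V\operatorname{diag}(d_1,d_2)$ converges to an antidiagonal Solution A. That is, source 1 appears at output 2.*

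**Proof.** Normalize $E[s_j^4]=1$. The equilibria are finite in number, so by Lemma 1 the trajectory converges to one of them. Introduce the slopes $u=v_{12}/v_{11}$ and $z=v_{22}/v_{21}$, and put

$$w=v_{11}^2v_{21}^2,\qquad f(u,z)=1+mu^2+muz+u^3z.$$

Then $C_{12}=c_1v_{11}^3v_{21}f(u,z)$ and $C_{21}=c_2v_{21}^3v_{11}f(z,u)$. Eq. (2) gives

$$\dot u=c_1w(u-z)f(u,z),\qquad\dot z=-c_2w(u-z)f(z,u).\tag{11}$$

Let $\Omega$ be the set of non-singular matrices with $|z|<1$ and $|z|<|u|$, where $u=\infty$ is allowed.

*The trajectory enters $\Omega$.* Choose $\delta\in(0,1)$ and $k>1$ so that $c_1f(u,z)\ge kc_2f(z,u)>0$ on the square $|u|,|z|\le\delta$. The initial slopes $u_0,z_0$ are $O(d_2/d_1)$. No non-singular equilibrium has both slopes in the square, so the trajectory reaches its boundary. Until then $u-z$ keeps its sign, and (11) gives $|u-u_0|\ge k|z-z_0|$. If $|z|=\delta$ at the first boundary point, then

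$$|u|\ge k(\delta-|z_0|)-|u_0|>\delta$$

for small $d_2/d_1$, which is impossible. Hence $|z|<|u|=\delta$ there.

*The trajectory cannot leave $\Omega$.* There are three kinds of non-singular boundary point.

- If $|z|=1<|u|$, then $\frac d{dt}z^2=-2c_2(1+m)v_{21}^2(v_{12}^2-v_{11}^2)<0$. By continuity, this formula also holds when $v_{11}=0$.
- If $|u|=|z|<1$, then $z=-u\ne0$ and $\frac d{dt}(u^2-z^2)=4(c_1-c_2)wu^2(1-u^4)>0$.
- If $u=-z=\pm1$, then $C_{12}=C_{21}=0$. These matrices form an invariant set, which cannot be reached from outside in finite time.

In the first two cases the field points strictly into $\Omega$.

*The limit is not a Solution B.* Otherwise, after a change of sign of column 2 if necessary, $(u,z)\to(1,-1)$. Near this point we have $u+z>0$ and $z+1>0$ in $\Omega$. Therefore

$$F:=\frac{u-1}{c_1}+\frac{z+1}{c_2}=\frac{u+z}{c_1}+(z+1)\Bigl(\frac1{c_2}-\frac1{c_1}\Bigr)>0.$$

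Since $m>1$, we also have $\dot F=w(u-z)^2(u+z)(m+uz)>0$ there. This contradicts $F\to0$.

The only other equilibria in the closure of $\Omega$ that can be limits are the antidiagonal Solutions A. □

The limit is stable. At a Solution A, the off-diagonal part of (5) is

$$2X_{12}X_{21}+\frac m{\sqrt{c_1c_2}}(c_1X_{12}^2+c_2X_{21}^2),\tag{12}$$

which is positive definite exactly when $m>1$. The diagonal part is always positive.

### 4.2. Three or more channels

Two channels carrying the same signal act as one channel with half the gain. This lets us transfer Theorem 9 to larger systems with equal gains.

**Theorem 10.** *Let $n\ge3$ and $h_i(y)=-y^3$ for all $i$. Let the sources be identically distributed, with $E[s_j^4]=1$ and $m>1$. For $0<\eta<1$, put*

$$V_\eta=\begin{pmatrix}1&\eta&0\\ \eta&1&1\\ \eta&1&-1\end{pmatrix}\oplus I_{n-3}.$$

*There are positive diagonal matrices $D,D'$ with the following property. For all $V$ in an open dense subset of a neighbourhood of $V_\eta$, the trajectories from $VD$ and $VD'$ converge to stable separating equilibria. Output 1 carries source 2 in the first case and source 1 in the second.*

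**Proof.** We use a standard consequence of the stable manifold and Hartman–Grobman theorems [11, Sections 2.7–2.8]:

($*$) Suppose that a hyperbolic equilibrium has a one-dimensional unstable manifold whose two branches converge to sinks, and that the trajectory of a point $p$ converges to this equilibrium. Then every point near $p$ converges to one of those sinks, except on a smooth hypersurface, which is the piece of the stable manifold through $p$.

*Step 1: reduction to unequal gains.* The five-dimensional set $\mathcal M$ of matrices

$$\begin{pmatrix}\alpha&\beta&0\\ \gamma&\delta&\zeta\\ \gamma&\delta&-\zeta\end{pmatrix}\oplus I_{n-3}$$

is invariant. Indeed, these $3\times3$ blocks are the fixed points of the symmetry that exchanges rows 2 and 3 and negates column 3. The vector field is polynomial, so we may include singular matrices.

On the invariant subset $\zeta=0$ we have $y_2=y_3$, and

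$$\dot\ell_1=(1-C_{11})\ell_1-2C_{12}\ell_2,\qquad\dot\ell_2=(1-2C_{22})\ell_2-C_{21}\ell_1.$$

So $(\ell_1,\sqrt2\,\ell_2)$ follows the two-channel system with gains $1$ and $1/2$. Let $D=\operatorname{diag}(1,d_2,d_3,1,\dots,1)$, and first take $d_3=0$. For small $d_2>0$, Theorem 9 shows that the trajectory from $V_\eta D$ converges to a point $U_1$ with

$$\alpha=\delta=\zeta=0,\qquad|\beta|=1,\qquad\gamma^4=\tfrac12.$$

*Step 2: the first saddle.* By (12), $U_1$ has four negative eigenvalues along $\zeta=0$. Also $\dot\zeta=(1-C_{22}+C_{23})\zeta$, so its fifth eigenvalue in $\mathcal M$ is $1$. Its unstable manifold in $\mathcal M$ lies in the invariant plane where $\alpha=\delta=0$ and $\beta$ is fixed. In that plane, rows 2 and 3 form a two-channel system on sources 1 and 3, with zero permanent. By Theorem 5(a), each branch converges to an equilibrium $U_2$ in which this block is a Solution B.

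*Step 3: the second saddle.* At $U_2$, the outputs $y_2,y_3$ are, up to order and sign, $(2+2m)^{-1/4}(s_1\pm s_3)$. Every other output is a different single source. We have $E[y_i^2y_jy_k]=0$ for $j\ne k$, by the equilibrium equations, independence and $E[y_2y_3]=0$. With $m_{ij}=3E[y_i^2y_j^2]$, Eq. (5) becomes

$$H=4\sum_iX_{ii}^2+\sum_{i<j}\bigl[2X_{ij}X_{ji}+m_{ij}(X_{ij}^2+X_{ji}^2)\bigr].\tag{13}$$

Here $m_{23}=(3-m)/(1+m)\in[0,1)$. If exactly one index is in $\{2,3\}$, then $m_{ij}=m\sqrt{2/(1+m)}>1$. All other $m_{ij}$ equal $m$. So $U_2$ is hyperbolic in the full space, and its only unstable direction is $X_{23}=-X_{32}$.

Tangent vectors to $\mathcal M$ have $X_{23}=X_{32}$, so $U_2$ is a sink within $\mathcal M$. Apply ($*$) to $U_1$ in $\mathcal M$, where the exceptional hypersurface is $\zeta=0$. For small $d_3>0$, the trajectory from $V_\eta D$ then converges to one of the points $U_2$. Fix such a $D$.

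*Step 4: separation.* The unstable manifold of $U_2$ lies in the invariant set where only the block of rows 2, 3 and sources 1, 3 varies. Its tangent rotates both rows of that block, so the permanent is non-zero on both branches. By Theorem 5(a), they converge to separating equilibria, with source 2 still at output 1. These are stable, since (13) holds there with every $m_{ij}=m$.

By ($*$) in the full space, the trajectory from $VD$ converges to one of them for every $V$ near $V_\eta$ outside a hypersurface. Repeating the argument with sources 1 and 2 exchanged gives $D'=\operatorname{diag}(d_1',1,d_3',1,\dots,1)$, for which output 1 carries source 1. Removing both hypersurfaces proves the theorem. □

At $V_\eta$, output 1 is an almost pure copy of source 1 when $\eta$ is small. It loses that source in the case where source 1 is made much *louder* than sources 2 and 3.

### 4.3. Classification of amplitude independent systems

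The following lemma is proved in the Appendix.

**Lemma 11.** *Let $s_1,s_2$ be independent, identically distributed and symmetric, and put $Y=as_1+bs_2$, $Y'=as_1-bs_2$. Under the assumptions of Section 2, suppose that*

$$E[\phi_2(rY)Y']=r^3E[\phi_1(Y)Y']\qquad\text{for all }a,b,r>0.\tag{14}$$

*Then $\phi_1(y)=\phi_2(y)=cy^3$ for some $c>0$.*

**Theorem 12 (Classification).** *Under the assumptions of Section 2, let $n\ge2$ sources have a common symmetric law. Suppose that, for every $i\ne j$, the two-channel system with nonlinearities $h_i,h_j$ separates two such sources. Then the order of the $n$-channel system is amplitude independent if and only if $n=2$ and $h_1(y)=h_2(y)=-cy^3$ for some $c>0$.*

**Proof.** For two equal cubics, separation forces $m>1$ by (12). Condition (4) is unchanged by column scaling, so Theorem 5(a) gives amplitude independence.

*Necessity for $n=2$.* Assume amplitude independence, and let $\mathcal B$ be the union of the two sets $\mathcal B_\sigma$. The symmetry that exchanges the columns and negates row 2 exchanges these two sets. It fixes

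$$U=\begin{pmatrix}1&1\\ r&-r\end{pmatrix},\qquad r>0.$$

Since $\mathcal B$ is dense, $U$ lies in the closure of one of the sets, and hence of both.

Let $D=\operatorname{diag}(a,b)$ with $a,b>0$. If $UD$ belonged to some $\mathcal B_\sigma$, then so would $VD$ for all $V$ near $U$. These $V$ include points of the other set, contrary to amplitude independence. So no matrix $UD$ belongs to $\mathcal B$.

As $a,b,r$ vary, the matrices $UD$ form an open piece of the hypersurface $P=0$. If the flow were transverse to this piece anywhere, its trajectories would sweep out an open set disjoint from $\mathcal B$. This contradicts density, so $\dot P=0$ at every $UD$. By (2),

$$\dot P=(2-C_{11}-C_{22})P-2C_{12}v_{21}v_{22}-2C_{21}v_{11}v_{12}.$$

At $UD$ we have $C_{12}=rE[\phi_1(Y)Y']$. The symmetry of $s_2$ gives $C_{21}=E[\phi_2(rY)Y']$. Thus

$$\dot P=2ab\bigl(r^3E[\phi_1(Y)Y']-E[\phi_2(rY)Y']\bigr),$$

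and Lemma 11 shows that the nonlinearities are equal cubics.

*Failure for $n\ge3$.* At any separating equilibrium, the outputs are independent and $y_i$ has the law of $a_is_1$. Here $a_i$ is the unique positive solution of $E[a_is_1\phi_i(a_is_1)]=1$. The form (5) splits into positive diagonal terms and one form for each pair $(X_{ij},X_{ji})$. That form is the same as at every separating equilibrium of the two-channel system $(h_i,h_j)$, so it is positive definite by hypothesis. Hence all separating equilibria are stable.

Suppose that some pair $h_i,h_j$ is not a pair of equal cubics. The case $n=2$ gives two initial matrices for this pair that differ by column scaling and lead to different orders. Complete both with the diagonal entries $a_k$ on the other channels. The blocks evolve separately, so amplitude independence fails.

Otherwise all the nonlinearities are the same cubic, and $m>1$ by (12). After a common rescaling, Theorem 10 applies. □

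## 5. Comparison with experiments

The two experiments of [7, Section 4] each include a run from

$$V_0=\begin{pmatrix}1&0.6\\0.7&1\end{pmatrix}.$$

For the uniform sources, $m>1$ and (4) reads $1>0.42$. Theorem 5(a) predicts a positive diagonal limit, which is one of the two limits reported in their Eq. (60).

For the speech sources, $m<1$ and the fourth moments are $0.0435$ and $0.3342$. After normalization, the initial angles are $\theta_1\approx45^\circ$ and $\theta_2\approx67^\circ$. Their sum must tend to $180^\circ$ and their difference to $90^\circ$. The limit therefore has angles $45^\circ$ and $135^\circ$, and sign pattern

$$\begin{pmatrix}+&+\\-&+\end{pmatrix}.$$

Of the eight Solutions B, this is the one observed in their Eq. (63).

## 6. Conclusions

With two equal cubic nonlinearities, the averaged natural gradient algorithm is a continuous power iteration on quadratic forms. For globally sub-Gaussian sources, its basins are bounded by the zeros of the determinant and the permanent. Within the class of Theorem 12, a different gain, a different nonlinearity or a third channel each make the output order depend on the source amplitudes.

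We have not treated the sampling noise of the on-line algorithm. At a fixed learning rate it may carry a trajectory across a basin boundary, and the probability of such a crossing remains to be determined.

## Appendix. Proof of Lemma 11

Taking $r=1$ in (14) shows that $F(a,b)=E[\phi_i(Y)Y']$ is the same for $i=1,2$. Eq. (14) then gives $F(ra,rb)=r^4F(a,b)$. By continuity, both statements extend to $b=0$. Fix $\phi=\phi_i$.

*Step 1: boundedness.* Choose $t>0$ with $p=\Pr(|s_1|\ge t)>0$. The function $y\phi(y)$ is non-negative, even and increasing in $|y|$, so

$$p\,at\,\phi(at)\le F(a,0)=a^4F(1,0)\qquad(a>0).$$

Hence $g(w)=e^{-3w}\phi(e^w)$ is bounded and continuous on $\mathbb R$.

*Step 2: a convolution equation.* By the homogeneity of $F$, the quantity $E[g(w+\ln|Y|)Y^3Y']$ does not depend on $w$. The integrand is taken as zero when $Y=0$. Thus each difference $g(\cdot+k)-g$ is annihilated by convolution with a family of finite signed measures whose Fourier transforms are

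$$T_{a,b}(\omega)=E[|Y|^{\mathrm i\omega}Y^3Y'],\qquad a,b>0.$$

We use Wiener's Tauberian theorem [12, Theorem 9.3]. It states that a bounded function vanishes almost everywhere if it is annihilated by convolution with integrable functions whose Fourier transforms have no common real zero. It applies to our measures after convolving them with a Gaussian.

So if the $T_{a,b}$ have no common real zero, then $g$ is constant and $\phi_i(y)=c_iy^3$. The identity $F(1,0)=c_iE[s_1^4]$ then gives $c_1=c_2$. It remains to exclude a common zero.

*Step 3: consequences of a common zero.* Suppose that $\omega$ is one. Put $\lambda=4+\mathrm i\omega$ and $N(a,b)=E|Y|^\lambda$. This function is twice continuously differentiable and even in each variable. For $a,b>0$,

$$(a\partial_a+b\partial_b)N=\lambda N,\qquad(a\partial_a-b\partial_b)N=\lambda T_{a,b}(\omega)=0.$$

So $N=K(ab)^{\lambda/2}$ there, for a constant $K$. In particular $N(1,0)=0$. Since $E[s_1^4]>0$, this forces $\omega\ne0$. Next,

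$$\partial_b^2N(1,b)=K\tfrac\lambda2(\tfrac\lambda2-1)b^{\mathrm i\omega/2}$$

must have a limit as $b\downarrow0$. Hence $K=0$, and $N$ vanishes on $\mathbb R^2$.

*Step 4: contradiction.* Average $N(a,b)$ over independent centred Gaussians $a,b$ with variances $\alpha,\beta>0$. The absolute moment of order $\lambda$ of a standard Gaussian is $2^{\lambda/2}\Gamma((\lambda+1)/2)/\sqrt\pi$, which is non-zero. Therefore

$$E[(\alpha s_1^2+\beta s_2^2)^{\lambda/2}]=0.$$

Apply $\partial_\alpha\partial_\beta^2$ at $\alpha=1$. The resulting constant factor is non-zero because $\omega\neq0$, so

$$E[s_1^2s_2^4(s_1^2+\beta s_2^2)^{-1+\mathrm i\omega/2}]=0,$$

where the integrand is zero if $s_1s_2=0$. Multiply by $\beta^{u-1}$, with $0<u<1$, and integrate over $\beta>0$. The double integral converges absolutely. By Fubini's theorem and independence,

$$\mathrm B(u,\,1-u-\mathrm i\omega/2)\;E|s_1|^{2u+\mathrm i\omega}\;E|s_2|^{4-2u}=0,$$

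where $\mathrm B$ is Euler's beta function. The first and last factors are non-zero. So the function $z\mapsto E|s_1|^z$, which is analytic for $\operatorname{Re}z>0$, vanishes on a segment and hence identically. But it is positive for real $z>0$. This contradiction proves the lemma. □
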